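\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hx}{\hat{x}}
\newcommand{\ku}{\underline{\kappa}}
\newcommand{\ko}{\overline{\kappa}}
\newcommand{\PrC}{\mathrm{Pr}_{\cC}}

\begin{document}

\title{The price of hierarchy in lossy data compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the compression of a memoryless binary source, under Hamming distortion, by codes with $K$ hierarchical levels of equal length and equal rate $R$. The generalized random energy model predicts no loss from such a hierarchy at leading order. We ask how much the best hierarchical code, random or not, loses at finite length. For the unbiased source, with $R$ bounded away from $0$ and $\ln2$, the loss is $\ln K+O(1)$ nats, uniformly in $K$ and in the length, and the random ensemble attains it. For a biased source we fix the level length and let $K\to\infty$. The loss is still of order $\ln K$, but its coefficient depends on the rate. It is of order $R\ln(1/R)$ at low rates, and it diverges as $R$ approaches the source entropy. The standard random ensemble always loses at least $\ln K-O(1)$, so it is not optimal for a biased source at low rates. We also determine, up to a constant factor, the best probability of correct decoding of such codes above the capacity of the binary symmetric channel.
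\end{abstract}

\section{Introduction}

Random codes and random energy models have long been studied together. In lossy data compression the link is direct. The distances from a source word to the codewords are the energy levels, and the distortion is the ground-state energy.

Merhav \cite{Merhav} extended this link to an ensemble whose codewords are arranged on a tree with $K$ levels, so that the decoder can produce its output one block at a time. The associated spin glass is the generalized random energy model \cite{Derrida}. Obuchi, Takahashi and Takeda \cite{OTT} analyzed its discrete version by the replica method. They traced the loss of performance for increasing rates to higher-step replica symmetry breaking (RSB). When all levels have the same rate there is no such breaking, and both papers find the exponents of an unstructured code.

These are statements about one ensemble at exponential order. Here we ask about the hierarchy itself: \emph{in the case where the thermodynamics sees no loss, what does the hierarchy cost, and can a designed code pay less than a random one?}

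Two lines of earlier work bear on this question. In information theory, tree codes are known to reach the rate-distortion function at leading order \cite{Jelinek,Gallager,Merhav2}. The best unstructured code of length $L$ has a redundancy of about $\frac12\ln L$ nats \cite{Pilc,ZYW}; see \cite{KV,Tan} for the excess-distortion criterion. In probability, the extreme of a branching random walk carries Bramson's correction $\frac32\ln L$ \cite{Bramson,ABR,HuShi}. Models with a growing number of levels interpolate between $\frac12$ and $\frac32$ \cite{CD,KS,Belloum}, and the correction is also known in a time-random environment \cite{MM,Kriechbaum}. These results on extremes concern independent labels. They do not say what a code designer can achieve.

We minimize over all codes with $K$ levels of equal length and rate. For the unbiased source no design helps: the hierarchy costs $\ln K+O(1)$ nats beyond $\frac12\ln L$. The value for the random ensemble is the one suggested by \cite{CD,KS,Belloum}, and the point is that it binds every code. In particular, Bramson's $\frac32$ is a fundamental limit for tree codes.

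For a biased source, with fixed level length and $K\to\infty$, this limit can be broken. The standard ensemble still pays at least $\frac32\ln L-O(1)$. At low rates we construct codes that pay about $(\frac12+\kappa)\ln L$ with $\kappa$ of order $R\ln(1/R)$, and we prove that this order is optimal. At rates near the entropy, on the other hand, every code has a very large $\kappa$.

The rest of the paper is arranged as follows. Section~\ref{sec:model} defines the codes and states four lemmas, which are proved in the appendix. Sections~\ref{sec:unb} and~\ref{sec:bias} treat the unbiased and the biased source. Section~\ref{sec:channel} gives a consequence for channel coding, and section~\ref{sec:concl} concludes.

\section{Hierarchical codes}\label{sec:model}

\subsection{Bit representation}

The source word $x\in\{0,1\}^L$ has independent bits with mean $p\in(0,\frac12]$. Its law is denoted by $P$, and $x^n$ is its prefix of length $n$. Let $L=Km$ and let $b\ge2$ be an integer. A \emph{hierarchical code} is a nonempty set $\cC\subset\{0,1\}^L$ whose words have at most $b^k$ distinct prefixes of length $km$, for each $k=1,\dots,K$. Its rate and distortion are
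\[
R=\frac{\ln b}{m},\qquad \Delta(x)=\min_{\hx\in\cC}d_{\rm H}(x,\hx).
\]
We assume $R<H(p)$, where $H$ is the binary entropy in nats. Define $\delta\in(0,p)$ by $H(p)-H(\delta)=R$, and put
\[
\beta=\ln\frac{1-\delta}{\delta},\qquad a=\ln\frac{1-p}{p},\qquad q=\frac{p-\delta}{1-2\delta}.
\]
Thus $\delta$ is the distortion-rate function, $-1/\beta$ is its slope, and $q$ is the optimal mean of a reproduction bit. We define the \emph{price} of a code, in nats, by
\begin{equation}\label{price}
\Pi(\cC)=\beta\,(\E\Delta-\delta L)-\tfrac12\ln L,\qquad \Pi^*=\min_{\cC}\Pi(\cC).
\end{equation}
The subtracted term is the redundancy of unstructured codes.

In a \emph{product ensemble}, each edge of the $b$-ary tree of depth $K$ carries $m$ bits, and the codewords are read along the paths from the root. All bits are independent, and a bit in position $i$ has mean $q_i$. The \emph{standard ensemble} has $q_i=q$. We write $[\ ]_\cC$ and $\PrC$ for the ensemble average and probability. For $p=\frac12$ the standard ensemble is that of \cite{Merhav,OTT} with equal levels, and $\beta$ is the critical inverse temperature $\beta_{\rm c}$ of \cite{OTT}.

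\subsection{Random walk representation}

For a word $\hx$, let $e=x\oplus\hx$ be the error pattern. Put
\[
S_n=\sum_{i\le n}e_i,\qquad Y_n=S_n-\delta n,\qquad J_n=a\sum_{i\le n}(x_i-p),\qquad V_n=\beta Y_n-J_n .
\]
Let $Q$ be the law of independent bits with mean $\delta$. Substitution gives
\begin{equation}\label{V}
e^{V_n}=e^{Rn}\,\frac{P(x^n)}{Q(e^n)} .
\end{equation}
The nearest codeword minimizes $V_L$. If $V_*$ denotes this minimum, then $\Pi=\E V_*-\frac12\ln L$, because $\E J_L=0$.

\subsection{Four lemmas}

The first lemma is the weighted second moment method on a tree, as in \cite{Lyons}.

\begin{lemma}\label{lem:second}
Let $r$ be the law of one codeword in a product ensemble, and let $\lambda\ll r$ be a probability law on words. The code meets the support of $\lambda$ with probability at least
\[
\left(\sum_{k=0}^K\E_\lambda\frac{\lambda(\hx^{km})}{b^k\,r(\hx^{km})}\right)^{-1}.
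\]
\end{lemma}

The second converts a small success probability into a bound on the mean. It is a quantitative tightness statement in the spirit of \cite{BZ}, proved by the steepness comparison of \cite{KPP}.

\begin{lemma}\label{lem:mean}
For any product ensemble, any $x$ and any integer $t$,
\[
[\Delta(x)]_\cC\le t+1+\frac4R\left(1+\ln\frac1{\PrC(\Delta(x)\le t)}\right).
\]
\end{lemma}

The third is the usual ballot estimate \cite{AS}, made uniform in $m$.

\begin{lemma}\label{lem:ballot}
Let $T_k$ be the sum of the first $km$ terms of a centred i.i.d.\ sequence, bounded by $B$ and with variance at least $1/B$. For $h,h'\ge0$ and $n\ge1$,
\[
\Pr\bigl(h+T_k\ge0\ \text{for all }k\le n,\ \ h+T_n\in[h',h'+1]\bigr)\le C(B)\,\frac{(1+h)(1+h')}{m^{1/2}n^{3/2}} .
\]
\end{lemma}

The last says that a distant square-root barrier costs only a small power of $n$. For Brownian motion this goes back to Breiman \cite{Breiman}.

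\begin{lemma}\label{lem:bridge}
Let $e_1,\dots,e_n$ be independent bits with variances in $[v_-,v_+]$, where $v_->0$, and suppose that $\E S_n$ is an integer. Put $N_i=S_i-\E S_i$ and $\rho_i=\min(i,n-i)$. Let $A>0$ be such that
\[
\epsilon:=12\sqrt{v_+/v_-}\;e^{-A^2/8}\le1 .
\]
For $n$ large enough in terms of $v_-$,
\[
\Pr\bigl(N_i\ge-A\sqrt{v_+\rho_i}-A^2\ \text{for all }i,\ \ N_n=0\bigr)\ge\tfrac13\,n^{-1/2-\epsilon}.
\]
\end{lemma}

We also use the elementary inequality
\begin{equation}\label{elem}
K^{j/K}=j^{j/K}(K/j)^{j/K}\le2j\qquad(1\le j\le K).
\end{equation}

\section{The unbiased source}\label{sec:unb}

\subsection{Result}

\begin{theorem}\label{thm:unb}
Let $p=\frac12$ and let $\mathcal I\subset(0,\ln2)$ be a compact interval. There is a constant $C=C(\mathcal I)$ such that, for all $K,m,b$ with $R\in\mathcal I$,
\[
\ln K-C\le\Pi^*\le[\Pi]_\cC\le\ln K+C ,
\]
where the average is over the standard ensemble.
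\end{theorem}

\subsection{Lower bound}

We prove a tail bound that will also be used for the biased source. Integrating it gives the first inequality of theorem~\ref{thm:unb}.

\begin{proposition}\label{prop:tail}
Suppose that either (a) $p=\frac12$ and $\cC$ is any hierarchical code, or (b) $p$ is arbitrary and $\cC$ is drawn from the standard ensemble. Then
\[
\Pr\bigl(V_*\le\ln(K\sqrt L)-y\bigr)\le C(1+y)^4e^{-y}\qquad(y\ge0).
\]
In case (b) the probability is over both $x$ and $\cC$. The constant depends only on $p$ and on a compact subinterval of $(0,H(p))$ containing $R$.
\end{proposition}

\begin{proof}
Let $\mathsf Q$ be the law under which $\hx$ has independent bits of mean $q$, and $e$ is independent of $\hx$ with law $Q$. Under $\mathsf Q$ the increments of $V_n$ are i.i.d., bounded, centred and nondegenerate. By \eqref{V}, for every set $\mathcal E$ of trajectories,
\begin{equation}\label{many}
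\E\,\#\{\text{code prefixes of length $km$ with }(V_m,\dots,V_{km})\in\mathcal E\}\le\E_{\mathsf Q}\bigl[e^{V_{km}};\mathcal E\bigr].
\end{equation}
In case (a) this needs no randomness in the code. Each fixed prefix has a uniform error pattern, and $V$ depends on that pattern alone.

Put $z=\ln(K\sqrt L)-y$. With $k=K$, \eqref{many} bounds the probability by $e^z$. This suffices if $y\ge\sqrt L$ or if $L$ is bounded. So let $L$ be large and $|z|\le\sqrt L$.

Tilt each increment $\xi$ of $V$ by $e^{s\xi}$ so that its mean becomes $z/L$, and call the new law $\mathsf Q_s$. Then $s=O(L^{-1/2})$, so $|s|\le\frac12$. The walk $T_k=V_{km}-zk/K$ is centred under $\mathsf Q_s$. Since $sz/L\ge\ln\E_{\mathsf Q}e^{s\xi}$, on the first $km$ bits we have
\[
e^{V_{km}}\,d\mathsf Q\le e^{(1-s)T_k+zk/K}\,d\mathsf Q_s .
\]

For integers $0\le j\le K$ and $h\ge0$, let $E_{j,h}$ be the event that some codeword satisfies
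\[
T_K\le0,\qquad T_j=\min_{0\le k\le K}T_k\in(-h-1,-h].
\]
These events cover $\{V_*\le z\}$. We bound each of them in two ways, using \eqref{many} and lemma~\ref{lem:ballot}.

First count prefixes at level $j\ge1$. Since $e^z\le m^{1/2}K^{3/2}$, inequality \eqref{elem} gives
\begin{equation}\label{cut}
\Pr(E_{j,h})\le Ce^{zj/K}e^{-h/2}\frac{1+h}{m^{1/2}j^{3/2}}\le C(1+h)e^{-h/2}.
\end{equation}
The last bound is trivial for $j=0$, where $h=0$.

Next count full codewords. Between levels $j$ and $K$ the walk stays above $T_j$ and ends within $h+1$ of it. For $0<j<K$ this gives $Ce^z(1+h)^3m^{-1}j^{-3/2}(K-j)^{-3/2}$. For $j=0$ and $j=K$ it gives $Ce^z(1+h)^3m^{-1/2}K^{-3/2}$. In all cases
\begin{equation}\label{leaf}
\Pr(E_{j,h})\le Ce^{-y}(1+h)^3\bigl(1+\min(j,K-j)\bigr)^{-3/2}.
\end{equation}

The sum of \eqref{leaf} over all $j$ and over $h\le2y$ is at most $C(1+y)^4e^{-y}$. For $h>2y$, take the geometric mean of \eqref{cut} and \eqref{leaf} with weights $\frac14$ and $\frac34$. It is at most
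\[
C(1+h)^3e^{-h/8-3y/4}\bigl(1+\min(j,K-j)\bigr)^{-9/8},
\]
and its sum over $j$ and $h>2y$ is at most $C(1+y)^3e^{-y}$.
\end{proof}

\subsection{Upper bound}

We may take $L$ large and, by symmetry, $x=0$. Put
\[
t=\bigl\lceil\delta L+\beta^{-1}\ln(K\sqrt L)\bigr\rceil,\qquad \delta'=t/L,\qquad \beta'=\ln\frac{1-\delta'}{\delta'},\qquad T_k=S_{km}-tk/K .
\]
Let $Q'$ be the law of independent bits with mean $\delta'$. Then
\[
b^k2^{-km}=Q'(e^{km})\,e^{\beta'T_k}\,\Gamma^{k/K},\qquad \Gamma=e^{L(H(\delta')-H(\delta))}\asymp K\sqrt L,
\]
where the last estimate follows from Taylor's formula.

Let $G$ be the event that $T_K=0$ and $T_k\ge0$ for all $k$. If $T_K=0$, some cyclic rotation of the $K$ blocks lies in $G$. Hence
\[
Q'(G)\ge Q'(S_L=t)/K\ge c/(K\sqrt L).
\]

Apply lemma~\ref{lem:second} with $\lambda=Q'(\,\cdot\mid G)$. The terms $k=0$ and $k=K$ are bounded. For $0<k<K$ and a prefix with $T_k=h\ge0$, lemma~\ref{lem:ballot} and \eqref{elem} give
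\[
\frac{\lambda(e^{km})}{b^k2^{-km}}\le C(1+h)e^{-\beta'h}\left(\frac{K^{1-k/K}}{K-k}\right)^{3/2}\le C(1+h)e^{-\beta'h}.
\]
Lemma~\ref{lem:ballot}, applied on both sides of level $k$, also gives
\[
\lambda(T_k=h)\le C(1+h)^2\min(k,K-k)^{-3/2}.
\]
For each $k$ the values of $h$ are spaced by integers, so the sum in lemma~\ref{lem:second} is bounded. Thus $\PrC(\Delta\le t)\ge c$, and lemma~\ref{lem:mean} gives $[\Delta]_\cC\le t+C$. This completes the proof of theorem~\ref{thm:unb}.\qed

\subsection{Discussion}

For fixed $m$ and $b$, the optimal distortion is $\delta L+\frac{3}{2\beta}\ln L+O(1)$. The theorem also describes a single quenched code. Every code has $\Pi\ge\Pi^*$, so by Markov's inequality a random code is within $2C/\eta$ of the optimum with probability at least $1-\eta$.

The quantity studied in \cite{Merhav,OTT} is the generating function $\Psi_\cC(s)=\E e^{-s\Delta}$, up to a shift of $\Delta$ by $L/2$. In the one-step RSB range $s<\beta$ we obtain its optimal prefactor.

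\begin{corollary}\label{cor:psi}
Let $p=\frac12$, $R\in\mathcal I$ and $0\le s\le\gamma\beta$ with $\gamma<1$. Up to factors depending only on $\mathcal I$ and $\gamma$,
\[
\max_\cC\Psi_\cC(s)\asymp[\Psi_\cC(s)]_\cC\asymp e^{-s\delta L}\,(K\sqrt L)^{-s/\beta}.
\]
\end{corollary}

\begin{proof}
Here $V_*=\beta(\Delta-\delta L)$. The upper bound follows by integrating proposition~\ref{prop:tail}. The lower bound follows from Jensen's inequality and theorem~\ref{thm:unb}.
\end{proof}

\section{The biased source}\label{sec:bias}

\subsection{Result}

We now fix $p<\frac12$ and the pair $(m,b)$, and let $K\to\infty$. Define
\[
\ku=\liminf_{K\to\infty}\frac{\Pi^*}{\ln K},\qquad \ko=\limsup_{K\to\infty}\frac{\Pi^*}{\ln K}.
\]
For the unbiased source both quantities equal $1$ at every rate.

\begin{theorem}\label{thm:bias}
Let $0<p<\frac12$. There are positive constants $c,C,R_0,\delta_0$, depending only on $p$, such that the following hold for every pair $(m,b)$ with $R<H(p)$.
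\begin{itemize}
\item[(i)] $0<\ku\le\ko<\infty$.
\item[(ii)] If $R\le R_0$, then $c\,R\ln(1/R)\le\ku\le\ko\le C\,R\ln(1/R)$. The upper bound is attained by a product ensemble.
\item[(iii)] If $\delta\le\delta_0$, then $\ku\ge c/(\delta\ln^2\delta)$.
\item[(iv)] The standard ensemble has $[\Pi]_\cC\ge\ln K-O(1)$ as $K\to\infty$.
\end{itemize}
\end{theorem}

Part (iv) follows from proposition~\ref{prop:tail}(b). In the rest of this section, the terms $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$ and may depend on $p,m,b$. The constants $c$ and $C$ depend only on $p$.

By concavity of $H$,
\begin{equation}\label{conc}
a(p-\delta)\le R\le\beta(p-\delta).
\end{equation}
Hence, for small $R$, we have $cq\le R\le Cq$ and $\beta/a\le1+Cq$.

\subsection{Lower bounds}

Take optimal codes along a sequence of $K$ on which $\Pi^*/\ln K\to\ku$. We may assume $\ku<\infty$. Let $\mu$ be the joint law of $x$ and its nearest codeword $\hx$, with ties broken by a fixed rule. In this subsection $V$ and $Y$ are evaluated along $\hx$, so $\E V_L=O(\ln L)$.

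Two facts hold for every code. First, a union bound over prefixes and \eqref{V} give $\mu(V_{km}\le-y)\le e^{-y}$. The negative part of $V_{km}$ therefore has mean at most $1$, and
\begin{equation}\label{barrier}
\E V_{km}^+\le\beta\E Y_{km}+1,\qquad \E|V_{km}|\le\beta\E Y_{km}+2 .
\end{equation}
Second, $\mu(e\mid\hx)=P(x)/\mu(\hx)$, and the entropy of $\hx$ is at most $RL$. By \eqref{V},
\begin{equation}\label{budget}
\E\ln\frac{\mu(e\mid\hx)}{Q(e)}\le\E V_L .
\end{equation}

Cut the word at the positions $n_j=2^jm$ for $j_0\le j\le j_1$, where
\[
j_0=\lceil\sqrt{\ln L}\,\rceil,\qquad j_1=\lfloor\log_2K\rfloor-1 .
\]
This gives an initial block, the blocks $\mathcal B_j=(n_{j-1},n_j]$ of length $\ell_j=n_j/2$ for $j_0<j\le j_1$, and a final block of length at least $L/2$. By the chain rule, the left side of \eqref{budget} is a sum of nonnegative terms $D_{\rm in}+\sum_jD_j+D_{\rm fin}$. Each term is the mean divergence from $Q$ of the errors in one block, given $\hx$ and the earlier errors.

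On each block we use, conditionally, the entropy inequality
\begin{equation}\label{DV}
\E_\mu f\le D(\mu\|Q)+\ln\E_Qe^f .
\end{equation}
Given $\hx$, the variable $V_n$ is an affine function of the errors. The coefficient of $e_i$ is $\beta-a>0$ if $\hx_i=0$, and $\beta+a$ if $\hx_i=1$.

\paragraph{The final block.}
By the Berry--Esseen theorem, under $Q$ the variable $V_L$ falls in any unit interval with conditional probability $O(L^{-1/2})$. Take $f=-2\ln(1+|V_L|)$ in \eqref{DV}. Since $\E|V_L|=O(\ln L)$, we get
\[
D_{\rm fin}\ge\tfrac12\ln L-O(\ln\ln L).
\]
Let $\langle\ \rangle$ denote the average over $j_0<j\le j_1$, and pass to a subsequence on which $\langle D_j\rangle\to d$. There are $(1+o(1))\log_2K$ such indices, so \eqref{budget} gives
\begin{equation}\label{kd}
\ku\ge d/\ln2\ge d .
\end{equation}

\paragraph{The mean drift.}
Put $v=\delta(1-\delta)$ and $Z_j=(Y_{n_j}-Y_{n_{j-1}})/\sqrt{\ell_j}$. For fixed $\theta>0$, \eqref{DV} gives, uniformly in $j$,
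\[
\theta\,\E Z_j\le D_j+\tfrac12\theta^2v+o(1),\qquad \theta\,\E|Z_j|\le D_j+\ln2+\tfrac12\theta^2v+o(1).
\]
By Hoeffding's lemma and \eqref{DV}, the initial block has $\E|Y_{n_{j_0}}|=O(\sqrt{n_{j_0}\ln L})$. Its contribution to the averages below is $o(1)$. Write $Y_{n_j}$ as a sum over blocks, use $\sum_{i\ge0}2^{-i/2}<4$, and optimize $\theta$. This yields
\begin{equation}\label{drift}
\limsup\Bigl\langle\frac{\E Y_{n_j}}{\sqrt{\ell_j}}\Bigr\rangle\le4\sqrt{2vd},\qquad
\limsup\Bigl\langle\frac{\E|Y_{n_j}|}{\sqrt{\ell_j}}\Bigr\rangle\le4\sqrt{2v(d+\ln2)} .
\end{equation}

\paragraph{High rates.}
Since $J=\beta Y-V$, \eqref{barrier} gives $\E|J_{n_j}|\le2\beta\E|Y_{n_j}|+2$. The law of $J$ does not depend on the code. By the central limit theorem, $\E|J_{n_j}|\ge a\sqrt{p(1-p)\ell_j}$ for large $j$. Hence \eqref{drift} implies
\[
d+\ln2\ge\frac{a^2p(1-p)}{128\,\beta^2v}.
\]
As $\beta^2v\le\delta\ln^2\delta$, this proves (iii).

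\paragraph{All rates.}
We first show that $\hx$ has at least $q\ell_j/2$ ones in $\mathcal B_j$ with probability $1-o(1)$, uniformly in $j$. Under $Q$, given $\hx$, the sum
\[
\sum_{i\in\mathcal B_j}\bigl(x_i-\delta-(1-2\delta)\hx_i\bigr)
\]
has independent, centred and bounded terms. By \eqref{DV}, its mean absolute value under $\mu$ is $O(\sqrt{\ell_j\ln L})=o(\ell_j)$. The claim follows from the law of large numbers for $x$ and from $p=\delta+(1-2\delta)q$.

Put $u_j=V_{n_j}/\sqrt{\beta^2vq\ell_j/2}$. On the event just described, the conditional variance of $u_j$ under $Q$ is at least $1$. Fix $A>0$, let $\phi$ be the probability that a standard normal variable exceeds $A+1$, and put
\[
f=\mathbf 1\{u_j<-1\}+\phi\,\mathbf 1\{u_j>A\}.
\]
We apply the Berry--Esseen theorem in two cases.
\begin{itemize}
\item If the conditional mean of $u_j$ under $Q$ is at most $A$, then $Q(u_j<-1)\ge\phi-o(1)$.
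\item Otherwise $Q(u_j>A)\ge\frac12-o(1)$.
\end{itemize}
In both cases $-\ln\E_Qe^{-f}\ge\E_Q(1-e^{-f})\ge\phi/4-o(1)$. Inequality \eqref{DV}, applied to $-f$, now gives
\[
D_j+\mu(u_j<-1)+\phi\,\mu(u_j>A)\ge\phi/4-o(1).
\]
The second term is $o(1)$, because the negative part of $V_{n_j}$ has mean at most $1$. By \eqref{barrier} and \eqref{drift}, $\limsup\langle\E u_j^+\rangle\le8\sqrt{d/q}$. Markov's inequality then yields
\[
d+\frac{8\phi}{A}\sqrt{\frac dq}\ge\frac\phi4,\qquad\text{so that}\qquad d\ge\min\Bigl(\frac\phi8,\frac{A^2q}{4096}\Bigr).
\]
The choice $A=1$ gives $\ku>0$. For small $q$ take $A^2=\ln(1/q)$. Then $\phi\ge q^{3/4}$, and we obtain the lower bound in (ii).

\subsection{Construction}

\paragraph{The ensemble.}
The first $n_0$ bits of every codeword are zero, where $n_0=O(\ln L)$ is a multiple of $m$ chosen below. Below this prefix there are $e^{Rn_0}$ independent subtrees of length $n=L-n_0$. We renumber their positions by $1,\dots,n$ and put $\rho_i=\min(i,n-i)$.

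For $r\in(0,1)$, write $r$ also for the law of a bit with mean $r$. For single bits define
\[
P_r(x)=\sum_{\hx}r(\hx)Q(x\oplus\hx),\qquad W_r(\hx|x)=\frac{r(\hx)Q(x\oplus\hx)}{P_r(x)},
\]
\[
I(r)=\sum_xP(x)\,D\bigl(W_r(\cdot|x)\,\|\,r\bigr).
\]
Then $P_q=P$ and $I(q)=R$. The laws $W_q(\cdot|0)$ and $W_q(\cdot|1)$ have means $q\delta/(1-p)$ and $q(1-\delta)/p$. Let $v_-$ be half the smaller of their variances, and let $v_+$ be twice the larger.

Take $A$ and $\epsilon$ as in lemma~\ref{lem:bridge}, and put $\Theta=2\beta A\sqrt{v_+}$. In this subsection $j_0$ is an integer with $2^{j_0}\asymp(\ln L)^{3/2}$. The means $q_i$ are specified through the function
\[
\bar w_i=\sum_{l\le i}\bigl(R-I(q_l)\bigr).
\]
We use two designs.

\emph{Design 1, for any rate.} Take $q_i=q$, so that $\bar w_i=0$, and take any admissible $A$.

\emph{Design 2, for small $R$.} Here $v_-$ and $v_+$ lie between $cq$ and $Cq$. Take $A^2=8\ln(1/q)$, so that $\epsilon\le Cq$. Choose the $q_i$ so that
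\begin{equation}\label{profile}
\bar w_i=4\Theta\Bigl(\sqrt{\rho_i+2^{j_0}}-\sqrt{2^{j_0}}\Bigr).
\end{equation}

To see that this is possible, let $\psi(z)=z\ln z-z+1$ and write
\[
D\bigl(W_r(\cdot|x)\,\|\,r\bigr)=\sum_{\hx}r(\hx)\,\psi\Bigl(\frac{Q(x\oplus\hx)}{P_r(x)}\Bigr).
\]
This is smooth in $(r,\delta)$ near $(0,p)$. At $r=0$ it vanishes, and its derivative in $r$ is $\psi(e^{\pm\beta})>0$. For small $R$ we therefore have $I'\ge c$ on $[0,2q]$, and the divergence is at most $Cq$ there. The increments of \eqref{profile} are $o(1)$, so the $q_i$ exist and satisfy $|q_i-q|\le C|\bar w_i-\bar w_{i-1}|$. Consequently
\begin{equation}\label{mismatch}
\sum_iD(P\|P_{q_i})\le C\sum_i(q_i-q)^2\le C\Theta^2\ln L\le Cq\ln(1/q)\ln L .
\end{equation}

In both designs $q_i\to q$ uniformly, $\bar w_i\ge0$ and $\bar w_n=0$. Let $B$ be a bound, independent of $K$, for all the divergences $D(W_{q_i}(\cdot|x)\|q_i)$. In design 2 we take $B=Cq$.

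\paragraph{The target distortion.}
Fix $x$ and let $W=\prod_iW_{q_i}(\cdot|x_i)$. Define
\[
U_i=\sum_{l\le i}\Bigl(R-\ln\frac{W_{q_l}(\hx_l|x_l)}{q_l(\hx_l)}\Bigr)=V_i-\sum_{l\le i}\ln\frac{P(x_l)}{P_{q_l}(x_l)} .
\]
This equals $\beta S_i$ plus a function of $x$. Let $t(x)$ be the integer value of $S_n$ at which $U_n\in(-\beta,0]$, and denote that value of $U_n$ by $-u_0$.

Let $T(x)$ be $t(x)$ plus the number of ones in the source bits that face the zero prefix. Then $|T|=O(L)$ and
\begin{equation}\label{target}
\beta(\E T-\delta L)\le\beta(p-\delta)n_0+\sum_iD(P\|P_{q_i}).
\end{equation}

\paragraph{Fluctuations of the source.}
Write $\E_WU_i=\bar w_i+\tilde w_i$. As a function of $x$, the quantity $\tilde w_i$ is a sum of independent centred terms, each with range at most $B$. Put $\hat w_i=\tilde w_i-(i/n)\tilde w_n$. For $2^{j_0}\le2^j\le n/2$ define
\[
\Omega_j=\max_{\rho_i\le2^{j+1}}|\hat w_i|,\qquad
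M_j=\max_{2^j\le\rho_i<2^{j+1}}\bigl(\Theta\sqrt{\rho_i}-\bar w_i-\hat w_i\bigr)^+ .
\]
Apply Hoeffding's maximal inequality from each end of the word, and Hoeffding's inequality to $\tilde w_n$. This gives
\begin{equation}\label{omega}
P(\Omega_j\ge u)\le6\exp\bigl(-u^2/(4B^22^j)\bigr).
\end{equation}

In both designs $M_j\le\Omega_j+2\Theta2^{j/2}$, so $\E M_j^2\le\zeta^22^j$ for some finite $\zeta$. In design 2 we have $\bar w_i\ge\frac32\Theta\sqrt{\rho_i}$ for $\rho_i\ge2^{j_0}$, and hence $M_j\le(\Omega_j-\frac12\Theta2^{j/2})^+$. By \eqref{omega} we may then take
\begin{equation}\label{zeta}
\zeta^2=24B^2e^{-\Theta^2/(16B^2)}\le Ce^{-c/q}.
\end{equation}

Define the correction
\[
g_i=\sum_jM_j\min(1,2^{-j}\rho_i)-\frac in(\tilde w_n+u_0).
\]
The increment at $i$ of the first sum is at most $\sum_{j:\,2^j\ge\rho_i}2^{-j}M_j$ in absolute value. By Minkowski's inequality, its $L^2(P)$ norm is at most $4\zeta/\sqrt{\max(\rho_i,1)}$. Therefore
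\begin{equation}\label{energy}
\E\sum_i(g_i-g_{i-1})^2\le64\zeta^2\ln L+O(1).
\end{equation}

Call $x$ \emph{good} if $|\tilde w_n|\le n^{7/8}$ and $\Omega_j\le2^{7j/8}$ for all $j\ge j_0$. By \eqref{omega} and Hoeffding's inequality, the other words have probability $o(1/L)$. They contribute $o(1)$ to $\E(\Delta-T)$. For good $x$, the increments of $g$ are $o(1)$ uniformly.

\paragraph{The success probability.}
Let $x$ be good. Obtain a product law $W'$ from $W$ by adding $(g_i-g_{i-1})/\beta$ to the probability of an error in position $i$. For large $K$, all variances under $W$ and $W'$ lie in $[v_-,v_+]$. Moreover
\[
\E_{W'}U_i=\bar w_i+\tilde w_i+g_i .
\]
In particular $\E_{W'}U_n=-u_0$, that is, $\E_{W'}S_n=t(x)$. By the definition of $M_j$, for every $i$,
\[
\E_{W'}U_i\ge\Theta\sqrt{\rho_i}-\Omega_{j_0}-\Theta2^{j_0/2}-\beta .
\]
Put $y=\Omega_{j_0}+\Theta2^{j_0/2}+\beta+\beta A^2$, and note that $\E y=o(\ln L)$. Let
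\[
G=\bigl\{S_n=t(x),\ \ U_i\ge\tfrac12\Theta\sqrt{\rho_i}-y\ \text{for all }i\bigr\}.
\]
Lemma~\ref{lem:bridge} gives $W'(G)\ge\frac13n^{-1/2-\epsilon}$.

We return to $W$ by H\"older's inequality, with exponents $1+q$ and $\alpha=1+1/q$. Since the increments of $g$ are $o(1)$, Taylor's formula gives
\[
\ln\Bigl\|\frac{dW'}{dW}\Bigr\|_{L^\alpha(W)}\le\frac{\alpha}{\beta^2v_-}\sum_i(g_i-g_{i-1})^2 .
\]
As $(1+q)\alpha\le3/q$, it follows that
\begin{equation}\label{WG}
\ln\frac1{W(G)}\le(1+q)\bigl(\tfrac12+\epsilon\bigr)\ln L+\frac{3}{q\beta^2v_-}\sum_i(g_i-g_{i-1})^2+O(1).
\end{equation}

Now apply lemma~\ref{lem:second} to one subtree, with $\lambda=W(\,\cdot\mid G)$. Its $k$th term is at most $\max_Ge^{-U_{km}}/W(G)$, so the sum is $O(e^y/W(G))$. Thus the probability $\pi_x$ that a given subtree reaches distortion $t(x)$ satisfies
\[
\ln\frac1{\pi_x}\le\ln\frac1{W(G)}+y+O(1).
\]
Since the subtrees are independent, $\PrC(\Delta\le T)\ge\frac12\min(1,e^{Rn_0}\pi_x)$. Choose $n_0$ so that
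\[
Rn_0=(1+q)\bigl(\tfrac12+\epsilon\bigr)\ln L+O(1).
\]
Then \eqref{WG} gives
\[
\ln\frac1{\PrC(\Delta\le T)}\le y+\frac{3}{q\beta^2v_-}\sum_i(g_i-g_{i-1})^2+O(1).
\]

We insert this in lemma~\ref{lem:mean}, average over $x$, and use \eqref{conc}, \eqref{target} and \eqref{energy}. The result is
\[
\limsup_{K\to\infty}\frac{[\Pi]_\cC}{\ln K}\le
\Bigl\{\frac\beta a(1+q)\bigl(\tfrac12+\epsilon\bigr)-\tfrac12\Bigr\}
+\limsup_{K\to\infty}\frac{\sum_iD(P\|P_{q_i})}{\ln L}
+\frac{768\,\zeta^2}{Rq\beta v_-}.
\]
For design 1 the right side is finite, which completes (i). For design 2 the three terms are at most $Cq$, $Cq\ln(1/q)$ and $Cq^{-3}e^{-c/q}$, by \eqref{mismatch} and \eqref{zeta}. This completes (ii) and the proof of theorem~\ref{thm:bias}.\qed

\subsection{Discussion}

The proofs suggest one picture for both theorems. The hierarchy prevents the walk $V$ of the selected codeword from falling much below zero. For the unbiased source this walk has the same law for every codeword, and the designer has no way to avoid the cost of the barrier.

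For a biased source the drift of $V$ depends on the density of ones in the codeword. Design 2 uses slightly fewer ones in the first half of the word and slightly more in the second, which lifts the mean path to a height proportional to $A\sqrt{q\rho_i}$. The mismatch costs of order $A^2q\ln L$, while the cost of the barrier falls exponentially in $A^2$. Balancing the two gives $q\ln(1/q)$. That small time-dependent perturbations can change Bramson's correction is known for branching Brownian motion \cite{BH}. Here the perturbation is a design choice, and the lower bound shows that no other design improves the order.

At high rates the fluctuations of the source dominate. They must be absorbed by errors, which are rare, and this makes the coefficient large.

\section{Channel coding}\label{sec:channel}

Consider $b^K$ equiprobable messages whose codewords, with repetitions allowed, form a hierarchical code. They are sent over the binary symmetric channel with crossover probability $\varepsilon<\frac12$. Put $F=\ln\{(1-\varepsilon)/\varepsilon\}$, and define $\delta$, $\beta$ and $\Psi_\cC$ with $p=\frac12$. Maximum likelihood decoding succeeds with probability
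\[
P_{\rm c}(\cC)=b^{-K}\sum_x\max_{\hx\in\cC}(1-\varepsilon)^Le^{-Fd_{\rm H}(x,\hx)}=b^{-K}\{2(1-\varepsilon)\}^L\,\Psi_\cC(F).
\]
The rate exceeds the capacity exactly when $F<\beta$. Corollary~\ref{cor:psi} therefore gives the following.

\begin{corollary}
Let $R$ lie in a compact subinterval of $(\ln2-H(\varepsilon),\ln2)$. Uniformly in $K$ and $L$,
\[
\max_\cC P_{\rm c}(\cC)\asymp[P_{\rm c}]_\cC\asymp e^{-LD(\delta\|\varepsilon)}\,(K\sqrt L)^{-F/\beta}.
\]
\end{corollary}

The hierarchy leaves the strong converse exponent unchanged and multiplies the prefactor by $K^{-F/\beta}$.

\section{Conclusion}\label{sec:concl}

A hierarchy of equal levels is invisible in the free energy, but it has a price that no code avoids. For the unbiased binary source, at rates bounded away from $0$ and $\ln2$, this price is $\ln K+O(1)$ and random coding is optimal. For a biased source with fixed level length, the coefficient of $\ln K$ tends to zero at low rates and to infinity near the entropy. At low rates a nonstationary ensemble beats the standard one.

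We have not shown that $\ku=\ko$ for a biased source, and we have determined the order of these coefficients only at low rates. Their exact values, and the range of rates in which the standard ensemble can be improved, remain open.

\appendix
\section{Proofs of the lemmas}

\paragraph{Lemma~\ref{lem:second}.}
Let $Z=b^{-K}\sum\lambda(\hx)/r(\hx)$, where the sum runs over the leaves. Then $[Z]_\cC=1$. For two leaves whose last common ancestor is at level $k$, the product of the summands has mean $\E_\lambda[\lambda(\hx^{km})/r(\hx^{km})]$. Such pairs form a fraction at most $b^{-k}$ of all ordered pairs. The claim follows from $\PrC(Z>0)\ge1/[Z^2]_\cC$.\qed

\paragraph{Lemma~\ref{lem:mean}.}
Let $f_k(t)$ be the probability that the subtree below a node at level $k$ reaches distortion at most $t$. Then $f_K(t)=\mathbf 1\{t\ge0\}$ and
\[
f_{k-1}(t)=1-\bigl(1-\E f_k(t-\xi)\bigr)^b,
\]
where $\xi$ is a sum of $m$ independent bits. The mass function $\pi$ of $\xi$ is log-concave and is supported on an interval of integers. With $\theta=e^{R/4}$, we prove by backward induction that
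\begin{equation}\label{steep}
1-f_k(t+1)\le\frac{1-f_k(t)}{1+(\theta-1)f_k(t)} .
\end{equation}
This says that the odds $f_k/(1-f_k)$ grow by a factor at least $\theta$ at each step. It is clear for $k=K$.

Assume \eqref{steep} for $k$, fix $t$, and put $F_0=\E f_k(t-\xi)$. The cases $F_0=0$ and $F_0=1$ are trivial. Otherwise choose $\gamma>0$ so that $w(z)=\gamma\theta^z/(1+\gamma\theta^z)$ satisfies $\E w(t-\xi)=F_0$. By \eqref{steep}, once the difference $\sigma=f_k-w$ is nonnegative it stays nonnegative. Let $j_-$ be the least point of the support of $\pi$. Then
\[
\E\sigma(t+1-\xi)=\sigma(t+1-j_-)\pi(j_-)+\sum_{j:\,\pi(j)>0}\sigma(t-j)\,\pi(j)\,\frac{\pi(j+1)}{\pi(j)}\ge0 .
\]
Indeed, $\sum_j\sigma(t-j)\pi(j)=0$, the nonnegative terms of this sum come first, and the ratio $\pi(j+1)/\pi(j)$ is nonincreasing. Hence
\[
\E f_k(t+1-\xi)\ge F_1:=\E w(t+1-\xi).
\]

Write $w_0=w(t-\xi)$, $w_1=w(t+1-\xi)$ and $w_*=w(t+1)$. Since $w_1-w_0=(\theta-1)w_0(1-w_1)$, we have
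\[
F_1-F_0\ge(\theta-1)F_0(1-w_*).
\]
The odds of $w_*$ exceed those of $w_0$ by a factor at most $\theta^{m+1}\le\sqrt b\le(b+1)/2$. Therefore
\[
1-w_1\le1-w_0\le(1-w_*)\bigl(1+\tfrac12(b-1)w_0\bigr).
\]
Averaging this over $\xi$ and using Bernoulli's inequality, we get
\[
\Bigl(\frac{1-F_0}{1-F_1}\Bigr)^b\ge1+(\theta-1)\frac{bF_0}{1+\frac12(b-1)F_0}\ge1+(\theta-1)\bigl(1-(1-F_0)^b\bigr).
\]
For the last step, consider $b$ independent trials with success probability $F_0$, conditioned on at least one success. The first success has mean position at most $(b+1)/2$. So the mean number of successes, which is $bF_0/(1-(1-F_0)^b)$, is at least $1+\frac12(b-1)F_0$. This proves \eqref{steep} for $k-1$.

It follows that $\PrC(\Delta>t+y)\le\min(1,\theta^{-y}/f_0(t))$ for integers $y\ge0$. Summing over $y$ proves the lemma.\qed

\paragraph{Lemma~\ref{lem:ballot}.}
Let $\tau$ be the first $k$ with $h+T_k<0$, and let $r\ge0$ be an integer. By the Berry--Esseen theorem, a walk at height at most $(r+1)\sqrt m$ falls below zero within $C(r+1)^2$ steps with probability at least $\frac14$. Before time $\tau$ it therefore makes on average at most $C(r+1)^2$ visits to $[r\sqrt m,(r+1)\sqrt m)$. By Hoeffding's inequality, each such visit contributes at most $C\sqrt m\,e^{-cr^2}$ to the mean overshoot. Hence $\E[|h+T_\tau|;\tau\le n]\le C\sqrt m$.

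As in \cite{DSW}, Harris' inequality and optional stopping give
\[
c\sqrt{nm}\,\Pr(\tau>n)\le\E T_n^+\,\Pr(\tau>n)\le\E[h+T_n;\tau>n]\le h+C\sqrt m .
\]
Thus $\Pr(\tau>n)\le C(1+h)/\sqrt n$.

Apply this bound to the first $\lfloor n/3\rfloor$ steps. Apply it also to the last $\lfloor n/3\rfloor$ steps, reversed and started from $h'+1$. Given these two groups of steps, the sum of the remaining ones must lie in a unit interval. By the Berry--Esseen theorem this has probability at most $C/\sqrt{nm}$. The product of the three bounds proves the lemma. For $n<3$ the last bound alone suffices.\qed

\paragraph{Lemma~\ref{lem:bridge}.}
We use the local limit theorem for a sum $S$ of independent bits with variance $s^2$ (see \cite{Pitman}):
\[
\sup_t\Bigl|s\Pr(S=t)-\varphi\Bigl(\frac{t-\E S}{s}\Bigr)\Bigr|\le\frac Cs ,
\]
where $\varphi$ is the standard normal density and $C$ is absolute. For large $n$ it gives $\Pr(N_n=0)\ge1/(3\sqrt{v_+n})\ge\frac13n^{-1/2}$, where we have assumed, as we may, that $v_+\le1$. It also shows that conditioning on $N_n=0$ multiplies the probability of an event depending on at most $n/2$ of the bits by at most $3\sqrt{v_+/v_-}$.

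Group the barrier constraints according to whether $i\le n/2$ or $i>n/2$, and according to the dyadic range $2^j\le\rho_i<2^{j+1}$. There are at most $2\log_2n$ groups. For $i>n/2$, use $N_i=-(N_n-N_i)$ on the event $N_n=0$, so that each group depends on one half of the bits. Bernstein's maximal inequality, with deviation $A\sqrt{v_+2^j}+A^2$ and variance at most $v_+2^{j+1}$, shows that each group fails with probability at most $e^{-A^2/8}$. Given $N_n=0$, it fails with probability at most $\epsilon/4$.

The paths $(S_i)$ with fixed endpoints form a distributive lattice under pointwise maximum and minimum. Their weights are exponentials of a linear function of the heights, and each group of constraints is an increasing event. By the FKG inequality \cite{FKG}, all groups hold with conditional probability at least $(1-\epsilon/4)^{2\log_2n}\ge n^{-\epsilon}$.\qed

\end{document}
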